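# A SQUARE-ROOT LAW FOR IN-SAMPLE AGGREGATION IN DENSITY RATIO ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Density ratio estimators trained with different regularization parameters can be aggregated in closed form by regressing the class labels on their outputs. We ask what this aggregation computes when its weights are fitted on the training sample. For the square loss and kernel eigenvalues decaying regularly like $j^{-a}$, we show that the aggregate of $K$ Tikhonov estimators behaves like a single regularization method with parameter $\mu$, where $\mu^{-1/2}=\sum_k\lambda_k^{-1/2}+K^{1+a/2}$. We prove matching upper and lower error bounds, uniformly in the grid, and find the exact constant for dense grids. It follows that the aggregate does not adapt to smoothness. It can turn optimal models into a suboptimal one, and inconsistent models into an optimal one. A computable penalty restores adaptation, without held-out data and without saturation.

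## 1 INTRODUCTION

Let $M$ points be drawn from a density $p$ and $N$ points from a density $q$. Density ratio estimation (DRE) seeks $\beta=p/q$ from these $n=M+N$ observations. Kernel methods for DRE depend on a regularization parameter whose best value is determined by the unknown smoothness of $\beta$. Gruber et al. (2026) therefore train one model for each value in a grid $\lambda_1<\dots<\lambda_K$ and combine the models linearly.

However, the best combination depends on the unknown target. Their algorithm replaces the target by the labels on which the models were trained, so the space of combinations depends on the noise being fitted. Such reuse is known to invite overfitting (Breiman, 1996). It is not clear whether it costs $K$ parameters, the complexity of the least regularized model, or more.

In this work, we determine the cost. Informally, the aggregate has a regularization parameter of its own, which is a function of the grid:

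$$\mu:=\Big(\sum_{k=1}^K\lambda_k^{-1/2}+K^{1+a/2}\Big)^{-2}.\tag{1}$$

Here $a$ is the decay exponent of the kernel eigenvalues. The value $\mu$ lies below the whole grid, and every added model lowers it.

Our contributions are:

- We show that the worst-case error has exact order $\mu^{2r+1}+\mu^{-1/a}/n$ at smoothness $r$, with constants independent of $K$ (Theorem 1).
- For dense grids, we identify a universal limiting filter and the exact asymptotic error (Theorem 2).
- We give a penalty that makes the same closed-form weights rate-optimal for all $r>0$ at once (Theorem 3).

## 2 BACKGROUND

Many DRE methods fit a score $f$, return $g(f)$ for a link $g$, and are evaluated by a Bregman divergence (Sugiyama et al., 2012; Menon & Ong, 2016),

$$B_F(\beta,\widehat\beta)=\mathbb E_q\big[F(\beta)-F(\widehat\beta)-F'(\widehat\beta)(\beta-\widehat\beta)\big].$$

**Example 1** (square loss). *Let $F(u)=2/(1+u)$, $g(f)=(1+f)/(1-f)$ and $\rho_{\mathcal X}=(p+q)/2$. Direct calculation gives*

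$$B_F(\beta,g(f))=\|f-f_*\|^2_{L^2(\rho_{\mathcal X})},\qquad f_*:=\frac{p-q}{p+q},\tag{2}$$

*with the integrand extended by continuity where $f=1$.*

We use this loss throughout. Among the four losses of Gruber et al. (2026), it is the only one whose target score is the conditional mean of the label. It is thus the natural case for substituting labels.

## 3 RELATED WORK

Linear aggregation of regularized solutions goes back to Chen et al. (2015); see also Pereverzyev (2022). Kindermann & Zellinger (2023) observed that its residual-minimizing form is a rational Krylov method. The closest result to ours is by Kindermann (2026), extending Grimm (2019). He proves order-optimal upper bounds for deterministic noise, when the parameters are sufficiently large and $K$ is chosen by the discrepancy principle. We treat statistical noise and grids fixed in advance, including small parameters, and we obtain matching lower bounds. We are not aware of an earlier appearance of (1). For iterated Tikhonov regularization, the corresponding parameter is $(\sum_k\lambda_k^{-1})^{-1}$ (Hanke & Groetsch, 1998).

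For polynomial Krylov methods under statistical noise, optimal rates at data-dependent stopping times are given by Blanchard & Krämer (2016) and Hucker & Reiß (2024). Annihilating the leading eigenvalues, which produces the term $K^{1+a/2}$ in our approximation step, is a classical device in that theory (Hanke, 1995). Our compactness argument for Theorem 2 is in the spirit of Lubinsky's (2008) approach to Bessel universality.

Another line of work designs aggregation criteria that account for data reuse (Dalalyan & Salmon, 2012; Bellec & Yang, 2020; Peng, 2026). Adaptive kernel rates are also available through hold-out (Caponnetto & Yao, 2010) or balancing (Zellinger et al., 2023). These results do not describe the uncorrected aggregate.

## 4 PROBLEM

**Notation.** As in Gruber et al. (2026), $(x_i,y_i)_{i\le n}$ are i.i.d., with $y$ uniform on $\{-1,1\}$, $x\sim p$ if $y=1$, and $x\sim q$ otherwise. Then $\mathbb E[y|x]=f_*(x)$. Let $\varepsilon=(y_i-f_*(x_i))_{i\le n}$.

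Let $\mathcal H$ be a separable RKHS with norm $\|\cdot\|$ and kernel sections $k_x$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Let $S:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ be the sampling operator, $\widehat T=S^*S$ and $T=\mathbb E[k_x\otimes k_x]$. Put $T_\gamma=T+\gamma I$ and $\widehat T_\gamma=\widehat T+\gamma I$.

> **Algorithm 1** (Gruber et al., 2026, for the square loss)
>
> **Input:** the sample and a grid $\Lambda=(\lambda_1,\dots,\lambda_K)$ with $0<\lambda_1<\dots<\lambda_K$.
>
> **Step 1:** Train $f_k=\arg\min_f\{\|y-f\|_n^2+\lambda_k\|f\|^2\}=\widehat T_{\lambda_k}^{-1}S^*y$.
>
> **Step 2:** Solve $\sum_l\langle f_k,f_l\rangle_n\,\widehat\alpha_l=\langle f_k,y\rangle_n$ for $k\le K$.
>
> **Return:** $\widehat\beta=g(\widehat f)$ with $\widehat f=\sum_k\widehat\alpha_kf_k$.

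**Problem.** Determine $B_F(\beta,\widehat\beta)$ as a function of the grid.

## 5 APPROACH

Let $V=\operatorname{span}(f_1,\dots,f_K)$, and let $P$ be the orthogonal projection onto $SV$. Then

$$\|\widehat f-f_*\|_n^2=\min_{h\in V}\|h-f_*\|_n^2+\|P\varepsilon\|_n^2.\tag{3}$$

The first term is at most the empirical error of the best candidate. The second would have mean at most $K/n$ if $V$ did not depend on the labels.

**Filters.** Let $t_1\ge t_2\ge\dots$ be the eigenvalues of $SS^*$, with orthonormal eigenvectors $u_j$, and put $t_j=0$ for $j>n$. Denote the coefficients of $y$, $Sf_*$ and $\varepsilon$ in this basis by $Y_j$, $\theta_j$ and $\varepsilon_j$.

For a list $\kappa=(\kappa_1,\dots,\kappa_d)$ of positive numbers, define

$$\mathcal Q_\kappa=\Big\{\frac{\pi(t)}{\prod_l(1+t/\kappa_l)}:\ \pi\text{ a real polynomial},\ \deg\pi\le d\Big\},\qquad W_\kappa=\sum_l\kappa_l^{-1/2}.$$

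A *filter* is a function $\phi\in\mathcal Q_\Lambda$ with $\phi(0)=0$. By partial fractions, $V$ consists of the functions $f_\phi=(\phi(t)/t)(\widehat T)S^*y$, and

$$\|f_\phi\|_n^2=\sum_j\phi(t_j)^2Y_j^2,\qquad\|f_\phi\|^2=\sum_{t_j>0}\phi(t_j)^2Y_j^2/t_j.\tag{4}$$

**Origin of the square roots.** In the variable $s=\sqrt t$, the elements of $\mathcal Q_\kappa$ behave like functions of bandwidth $2W_\kappa$. Indeed, Bernstein's inequality for rational functions (Borwein & Erdélyi, 1995, Section 7.1), with poles $\pm i\sqrt{\kappa_l}$, states that for $\psi\in\mathcal Q_\kappa$ and $s>0$,

$$\Big|\frac{d}{ds}\psi(s^2)\Big|\le\sum_l\frac{2\sqrt{\kappa_l}}{s^2+\kappa_l}\,\sup_{t\ge0}|\psi|\le\min\{2W_\kappa,d/s\}\sup_{t\ge0}|\psi|.\tag{5}$$

This bandwidth is attained by the classical Chebyshev–Markov fractions. Put

$$\vartheta_\kappa(s)=\sum_l\arctan(s/\sqrt{\kappa_l}),\qquad R_\kappa(t)=\frac{\sin^2\vartheta_\kappa(\sqrt t)}{W_\kappa^2t}.$$

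Since $\sin\vartheta_\kappa(s)=\operatorname{Im}\prod_l(1+is/\sqrt{\kappa_l})\big/\prod_l(1+s^2/\kappa_l)^{1/2}$, both $R_\kappa$ and $tR_\kappa$ lie in $\mathcal Q_\kappa$. From $\arctan(W_\kappa s)\le\vartheta_\kappa(s)\le W_\kappa s$ we get

$$(1-W_\kappa^2t)_+\le R_\kappa(t)\le\min\{1,(W_\kappa^2t)^{-1}\}.\tag{6}$$

The main difficulty is that the algorithm sees a filter only at the random points $t_j$, with random weights $Y_j^2$. Lemma 3 passes from this discrete norm to the supremum in (5) without any loss in $K$.

## 6 RESULTS

### 6.1 THEORETICAL RESULTS

**Assumption 1** (spectrum). *We have $\|k_x\|\le1$, and the positive eigenvalues of $T$ satisfy $\sigma_j=Aj^{-a}(1+O(j^{-\omega}))$ with $A>0$, $a>1$ and $\omega\in(0,1]$.*

For Sobolev kernels on the $d$-dimensional torus with uniform $\rho_{\mathcal X}$, this holds with $\omega=1/d$.

**Assumption 2** (source condition and overlap). *We have $f_*=T^rv$ with $\|v\|\le L$, and $|f_*|\le b$. Here $r,L>0$ and $b\in(0,1)$.*

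Let $\mathcal P_r$ be the class of such pairs $(p,q)$ with a given $\rho_{\mathcal X}$, and put $\mu_r=n^{-a/(2ra+a+1)}$. Then $\mu_r^{2r+1}=\mu_r^{-1/a}/n$ is the minimax rate of kernel regression (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018).

**Assumption 3** (grid). *With $m=\lceil r+\frac12\rceil$ and a constant $\xi\in(0,1]$,*

$$K^{1+a/(2\omega)}\le\mu^{-1/2},\qquad\sum_{k\ge m}\lambda_k^{-1/2}\ge\xi\sum_{k\ge1}\lambda_k^{-1/2}.$$

Every grid satisfies the first condition if $\omega=1$, and the second if $r\le\frac12$.

**Theorem 1** (square-root law). *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. There are $c,C>0$, depending only on $\delta$ and the constants in the assumptions, such that for $n\ge2$ and $\mu\ge C\log(n)/n$ each of the following bounds holds with probability at least $1-\delta$.*

1. *For every pair in $\mathcal P_r$: $\ B_F(\beta,\widehat\beta)\le C(\mu^{2r+1}+\mu^{-1/a}/n)$.*
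2. *If $\mu\le c\mu_r$, for every pair in $\mathcal P_r$: $\ B_F(\beta,\widehat\beta)\ge c\,\mu^{-1/a}/n$.*
3. *For some pair in $\mathcal P_r$: $\ B_F(\beta,\widehat\beta)\ge c(\mu^{2r+1}+\mu^{-1/a}/n)$.*

In this range of grids, Algorithm 1 thus attains the minimax rate on $\mathcal P_r$ if and only if $\mu\asymp\mu_r$. No choice of grids is optimal for two different values of $r$.

**Remark 1.** Theorem 1 of Gruber et al. (2026) is presented as adaptation to unknown $r$. Its proof, in their Eq. 24, treats $\widehat\alpha$ as the minimizer of the distance to the target. This omits the last term of (3). Theorem 1 shows that the term cannot be omitted, and that the algorithm as stated does not adapt. Their experiments fit the weights on validation data and are not affected by this effect.

For the exact constant, let $\mathrm{df}_\lambda=\mathbb E\|T_\lambda^{-1/2}(y-f_*(x))k_x\|^2$. With $J_{-1/a}$ the Bessel function of the first kind, define

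$$\phi_a(t)=1-\Gamma(1-1/a)\,t^{1/(2a)}J_{-1/a}(2\sqrt t).$$

**Theorem 2** (dense grids). *Let Assumption 1 hold. Fix a pair in $\mathcal P_r$ for which $\lambda^{1/a}\mathrm{df}_\lambda$ converges as $\lambda\to0$. Consider grids such that, as $n\to\infty$,*

$$\log(n)/n\ll\mu\ll\mu_r,\qquad\lambda_1^{-1/2}+K^{1+a/(2\omega)}\ll\mu^{-1/2}.$$

*Then, in probability,*

$$\frac{B_F(\beta,\widehat\beta)}{\mathrm{df}_\mu/n}\to\frac{\Gamma(1-1/a)}{\Gamma(1+1/a)},\qquad\sum_k\widehat\alpha_k\frac{\mu t}{\mu t+\lambda_k}\to\phi_a(t)\ \text{ locally uniformly in }t\ge0.$$

The condition on $\mathrm{df}_\lambda$ holds whenever $p=q$. It holds for all pairs in the torus example, because $\|T_\lambda^{-1/2}k_x\|$ is constant there.

Since the grid sets the amount of regularization, adaptation requires choosing the grid. Let $\widehat{\mathcal N}(\gamma)=\sum_jt_j/(t_j+\gamma)$.

> **Algorithm 2** (penalized aggregation)
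>
> **Step 1:** For each $K\le\log_2n$, run Algorithm 1 on $\{2^{-K},\dots,2^{-1}\}$. Call the span $V_K$ and the aggregate $\widehat f_K$.
>
> **Step 2:** Compute $\widehat\gamma_K=\min\{\|h\|_n^2:h\in V_K,\ \|h\|=1\}$, a generalized eigenvalue of two $K\times K$ Gram matrices. If $V_K=\{0\}$, set $\widehat\gamma_K=1$.
>
> **Return:** $g(\widehat f_{\widehat K})$, where $\widehat K$ minimizes $\|y-\widehat f_K\|_n^2+16\,\widehat{\mathcal N}(\widehat\gamma_K)/n$.

**Theorem 3** (adaptation). *Let Assumption 1 hold, and let $r>0$ and $\delta\in(0,1)$. There is $C$ such that for $n\ge C$ and every pair in $\mathcal P_r$, with probability at least $1-\delta$,*

$$B_F(\beta,g(\widehat f_{\widehat K}))\le Cn^{-\frac{2ra+a}{2ra+a+1}}.$$

### 6.2 CONSEQUENCES

Take $\omega=1$, $r\le\frac12$, and grids with $\mu\ge C\log(n)/n$.

**Geometric grids.** Consider a grid with fixed ratio that runs from a constant down to $\mu_{r_0}$, where $r_0<r$. It contains a rate-optimal candidate for $\mathcal P_r$. But $\mu\asymp\mu_{r_0}$, so the aggregate has the slower rate $\mu_{r_0}^{2r_0+1}$ for every pair in $\mathcal P_r$, even for $p=q$.

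**Optimal models, suboptimal aggregate.** Place $K\le\mu_r^{-1/a}$ parameters in $[\mu_r,2\mu_r]$. Every candidate is rate-optimal. Since $\mu\asymp\mu_r/K^2$, the aggregate loses a factor of order $K^{2/a}$.

**Inconsistent models, optimal aggregate.** Place $K\asymp\mu_r^{-1/(a+2)}$ parameters in $[1,2]$. No candidate is consistent unless $p=q$, yet the aggregate attains the minimax rate. This example works for every $r>0$.

**Additive degrees of freedom.** For $a=2$ we have $\phi_2(t)=1-\cos(2\sqrt t)$. If also $\lambda_K\to0$, Theorem 2 reads $B_F(\beta,\widehat\beta)\sim\frac2n\sum_k\mathrm{df}_{\lambda_k}$. Each candidate is paid for separately, however strongly the candidates are correlated.

## 7 CONCLUSION

In-sample aggregation of Tikhonov estimators is a regularization method whose parameter is given by (1). This determines when it is optimal, what it loses otherwise, and how to tune it. Our results concern the square loss, regular spectra and $\mu\gtrsim\log(n)/n$. Other losses and the nearly interpolating regime remain open.

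## A PROOF OF THEOREM 1

**Sketch of the proof:**

- Lemma 1 collects standard concentration bounds.
- Lemma 2 finds an estimator in $V$ that is regularized at scale $\mu$.
- Lemma 3 shows that the elements of $V$ cannot be much rougher than this scale.
- The three bounds follow by combining these two properties of $V$.

We write $W=\mu^{-1/2}$, $D=\mu^{-1/a}$ and $e=\widehat f-f_*$. "W.h.p." means with probability at least $1-\delta$. We intersect a bounded number of such events and rescale $\delta$ at the end. Constants $c,C$ may change from line to line. The constant in the hypothesis $\mu\ge C\log(n)/n$ is chosen last. As $\mu\le1$, it makes $n$ as large, and $W\sqrt{\log(n)/n}$ as small, as needed.

**Lemma 1.** *There is $\zeta=C\sqrt{\log(n)/n}$ such that w.h.p., for all $h\in\mathcal H$ and all $j$,*

$$\big|\|h\|_n-\|h\|_\rho\big|\le\zeta\|h\|,\qquad|\sqrt{t_j}-\sqrt{\sigma_j}|\le\zeta.\tag{7}$$

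*In particular, $T_\gamma$ and $\widehat T_\gamma$ dominate each other up to the factor $(1+\zeta/\sqrt\gamma)^2$. For each deterministic $\gamma\in[\zeta^2,1]$, w.h.p.,*

$$c\sum_j\min\{1,\gamma/t_j\}^{2m}\theta_j^2\le\|\gamma^m\widehat T_\gamma^{1/2-m}f_*\|^2\le C(\gamma^{2r+1}+1/n),\tag{8}$$

$$\sum_j\frac{t_j\varepsilon_j^2}{t_j+\gamma}=\|\widehat T_\gamma^{-1/2}S^*\varepsilon\|^2\le\frac{C\gamma^{-1/a}}n,\qquad\widehat{\mathcal N}(\gamma)\le C\gamma^{-1/a}.\tag{9}$$

*Proof.* For $\gamma\le2$, the operator Bernstein inequality (Minsker, 2017) gives, with probability at least $1-\delta'$,

$$\|T_\gamma^{-1/2}(\widehat T-T)T_\gamma^{-1/2}\|\le C(u+\sqrt u),\qquad u=\frac{\log(C/(\gamma\delta'))}{n\gamma}.$$

Put $\zeta_0^2=\log(n)/n$ and take a union bound over dyadic $\gamma\in[\zeta_0^2,2]$. For $\|h\|=1$, choosing $\gamma\asymp\|h\|_\rho^2+\zeta_0^2$ yields $|\|h\|_n^2-\|h\|_\rho^2|\le C\zeta_0(\|h\|_\rho+\zeta_0)$. This gives the first bound in (7). The min–max principle gives the second.

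For $r\le\frac12$, we have $m=1$, and the middle term of (8) is at most $C\gamma^2\|T_\gamma^{-1/2}T^rv\|^2\le C\gamma^{2r+1}$. For $r>\frac12$, write $f_*=\widehat T^rv+(T^r-\widehat T^r)v$. We use the standard bound $\|T^r-\widehat T^r\|\le C\|T-\widehat T\|_{\rm HS}^{\min\{r,1\}}$ (see Blanchard & Mücke, 2018) and $\mathbb E\|T-\widehat T\|_{\rm HS}^2\le1/n$. The middle term is then at most $C(\gamma^{2r+1}+\gamma n^{-\min\{r,1\}})$. For $r<1$, Young's inequality gives $\gamma n^{-r}\le\gamma^{1/(1-r)}+1/n\le\gamma^{2r+1}+1/n$.

For (9), replace $\widehat T_\gamma^{-1}$ by $4T_\gamma^{-1}$ and apply Markov's inequality, using $\mathrm{df}_\gamma\le\operatorname{Tr}(TT_\gamma^{-1})\le C\gamma^{-1/a}$. ∎

We also use a consequence of Talagrand's (1995) convex concentration inequality. If $Z$ has independent coordinates in $[-2,2]$ and $Q$ is a matrix of norm at most $2$, then

$$\mathbb P\Big(\big||QZ|-(\mathbb E|QZ|^2)^{1/2}\big|\ge u\Big)\le Ce^{-cu^2}.\tag{10}$$

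Given the inputs, each label has variance in $[1-b^2,1]$. Hence, conditionally on the inputs, every $I\subset\{1,\dots,n\}$ satisfies

$$\mathbb P\Big(\sum_{j\in I}Y_j^2<\frac14\sum_{j\in I}\Big(\theta_j^2+\frac{1-b^2}n\Big)\Big)\le Ce^{-c|I|}.\tag{11}$$

The same holds with $(\varepsilon_j,0)$ in place of $(Y_j,\theta_j)$.

**Lemma 2.** *On the event (7), there is $R\in\mathcal Q_\Lambda$ with $R(0)=1$, depending only on the inputs, such that on the spectrum of $\widehat T$,*

$$0\le R(t)\le\min\{1,C(\mu/t)^m\},\qquad1-R(t)\le Ct/\mu.$$

*Proof.* First let $m=1$. Put $l=\lfloor K/2\rfloor$ and $t_0=2$. By (7), $t_l\asymp K^{-a}$. Define $1/\kappa_k=1/\lambda_k+1/t_l$ for $k\le K-l$, so that $W_\kappa\asymp W$. With $t'=t/(1-t/t_l)$, set

$$R(t)=R_\kappa(t')\prod_{j=1}^l\frac{1-t/t_j}{1+t/\lambda_{K+1-j}}.$$

Since $1+t'/\kappa_k=(1+t/\lambda_k)/(1-t/t_l)$, we have $R\in\mathcal Q_\Lambda$. It vanishes at $t_1,\dots,t_l$. On $[0,t_l)$, all factors lie in $[0,1]$ and $t'\ge t$, so (6) gives the first claim. For $t\le t_l/2$,

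$$1-R(t)\le t\Big(2W_\kappa^2+l/t_l+\sum_k1/\lambda_k\Big)\le Ct/\mu.$$

For larger $t$, the second claim follows from $t/\mu\ge c$.

For general $m$, split $\Lambda$ into the $m$ subgrids $(\lambda_i,\lambda_{i+m},\dots)$. Each has at least $K/(2m)$ points, and its sum of inverse square roots is at least $m^{-1}\sum_{k\ge m}\lambda_k^{-1/2}$. By Assumption 3, its parameter (1) is of order $\mu$. Multiply the $m$ resulting functions. ∎

Put $f_0=f_{1-R}\in V$. Then $f_0-f_*=-R(\widehat T)f_*+\frac{1-R}{t}(\widehat T)S^*\varepsilon$. By (8) and (9), w.h.p.,

$$\|\widehat T_\mu^{1/2}(f_0-f_*)\|^2\le C\Delta,\qquad\Delta:=\mu^{2r+1}+D/n.\tag{12}$$

**Lemma 3** (inverse inequality). *For each $c_0\in(0,1)$ there are $C_1,C$, depending only on $c_0$, $\delta$ and Assumption 1, with the following property. Fix inputs satisfying (7), with $\zeta W\le1/C$. Suppose that for some $\upsilon>0$ and all integer intervals $I\subset[1,C_1D]$,*

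$$\mathbb P\Big(\sum_{j\in I}Y_j^2<\upsilon|I|\Big)\le c_0^{-1}e^{-c_0|I|}.\tag{13}$$

*Then w.h.p. there are a list $\kappa'$ with $W_{\kappa'}\le CK^{1+a/(2\omega)}$ and a function $w\in\mathcal Q_{\kappa'}$ with $w(0)=1$ and $|w|\le1$ on $[0,\infty)$, such that*

$$|w(t)\phi(t)|\le C\,\frac t\mu\,\frac{\|f_\phi\|_n}{\sqrt{\upsilon D}}\qquad\text{for all filters }\phi\text{ and all }t\ge0.\tag{14}$$

*On this event, for all $0<\gamma\le\mu$ and $h\in V$,*

$$\gamma\|h\|^2\le C\Big(1+\frac{\gamma}{\mu^2\upsilon D}\sum_{t_j\le\gamma}t_jY_j^2\Big)\|h\|_n^2.\tag{15}$$

*Proof.* The idea is to give $w$ a zero in every block of eigenvalues on which the data are too small. Then $w\phi/t$ must attain its maximum where the data can see it.

We choose constants in the order $\eta,C_2,C_3,C_1$, with $\eta\in(0,1)$ depending only on $a$. Let $\varsigma(x)=\sqrt A\,x^{-a/2}$. For small $\zeta W$, (7) gives $t_j\ge\sigma_j/4$ for $j\le C_1D$.

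*Bad blocks.* Let $J=\lceil C_2K^{1/\omega}\rceil$ with $C_2\ge1/\eta$. Cut $\{J,J+1,\dots\}$ into consecutive blocks, where a block $I$ with first index $j_I$ has length $\lceil\eta j_I/K\rceil$. Call $I$ bad if $I\subset[1,C_1D]$ and $\sum_IY_j^2<\upsilon|I|$. At most $2K/\eta$ blocks start in $[2^lJ,2^{l+1}J)$. Hence, for large $C_2$,

$$\mathbb E\sum_{I\text{ bad}}(j_I/J)^{a/2}\le\frac{2K}{\eta c_0}\sum_{l\ge0}2^{(l+1)a/2}e^{-c_0\eta C_22^l}\le\delta K.$$

So w.h.p. the sum is at most $K$. In particular, there are at most $K$ bad blocks. With $\bar t=\varsigma(J)^2/25$, define

$$w(t)=(1+t/\bar t)^{-4K}\prod_{I\text{ bad}}\frac{t_{j_I}-t}{t_{j_I}+t}.$$

Its list of poles satisfies $W_{\kappa'}\le CKJ^{a/2}\le CK^{1+a/(2\omega)}$.

*Locating the maximum.* Let $\phi\ne0$ be a filter, $\psi=w\phi/t$ and $U=\sup_{t\ge0}|\psi|$. Then $\psi\in\mathcal Q_\kappa$ for the joint list $\kappa=(\Lambda,\kappa')$, which has length at most $6K$. By Assumption 3, $W_\kappa\le\bar W:=C_3W$.

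The function $\psi(t)(1+t/\bar t)^{4K}$ is bounded by $2^{4K}U$ on $[0,\bar t]$. It has a positive increasing denominator and a numerator $\pi$ of degree at most $2K$. Chebyshev's growth bound gives $|\pi(u\bar t)|\le(4u)^{2K}\sup_{[0,\bar t]}|\pi|$ for $u\ge1$. Therefore

$$|\psi(u\bar t)|\le\big(16u/(1+u)^2\big)^{2K}U,\qquad u\ge1.$$

So $U=|\psi(s_0^2)|$ for some $0\le s_0\le4\sqrt{\bar t}$. Put $\ell=\max\{1/(4\bar W),\,s_0/(12K)\}$ and $s_1=s_0+\ell$. By (5),

$$|\psi(s^2)|\ge U/2\quad\text{on }[s_0,s_1].\tag{16}$$

Also $\ell\le s_1\le13K\ell$. Since $\bar W\ge4K/\sqrt{\bar t}$, we have $s_1\le5\sqrt{\bar t}=\varsigma(J)$.

*Counting eigenvalues in this window.* Let

$$X=[x_-,x_+]=\{x:s_1-\ell/2\le\varsigma(x)\le s_1-\ell/4\}.$$

Then $X\subset[J,C_1D]$, where $C_1$ is defined by $\varsigma(C_1D)=1/(8\bar W)$. Moreover, $x_+\ge cs_1^{-2/a}$ and $x_-/x_+\le(1-\ell/(4s_1))^{2/a}$. Hence the length of $X$ satisfies

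$$|X|\ge c_ax_+\ell/s_1\ge c_ax_+/(13K),$$

with $c_a\in(0,1)$ depending only on $a$. For integers $j\in X$, large $C_2$ and small $\zeta W$ give

$$|\sqrt{t_j}-\varsigma(j)|\le\zeta+Cs_1J^{-\omega}\le\ell/4.$$

Thus $\sqrt{t_j}\in[s_0,s_1]$ and $\sqrt{t_j}\ge s_1/4$.

Take $\eta=c_a/200$. Every block meeting $X$ has length at most $2\eta x_+/K$, and $2\le2\eta x_+/K\le0.13|X|$. So the blocks contained in $X$ cover at least $|X|/2$ integers. None of them is bad, because $\psi(t_{j_I})=0$ would contradict (16). Using $|\phi|\ge t|\psi|$ and $3-2/a>0$, we obtain

$$\|f_\phi\|_n^2\ge cU^2s_1^4\upsilon|X|\ge cU^2\upsilon s_1^{3-2/a}\ell\ge cU^2\upsilon W^{-4+2/a}=cU^2\upsilon\mu^2D.$$

This is (14). Finally, (5) gives $w\ge\frac12$ on $[0,c\mu]$ for some $c\le1$. To get (15), split the second sum in (4) at $t_j=c\gamma$ and use (14) below this threshold. ∎

**Proof of part 1.** Let $\gamma=\min\{\mu,\mu_r\}$, so that $\gamma^{2r+1}\le\gamma^{-1/a}/n\le\Delta$. By (11), condition (13) holds with $\upsilon=(1-b^2)/(4n)$. By (8) and (9), $\sum_{t_j\le\gamma}t_jY_j^2\le C\gamma^{1-1/a}/n$. The bracket in (15) is then at most $1+C(\gamma/\mu)^{2-1/a}$, which gives

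$$\gamma\|h\|^2\le C\|h\|_n^2\qquad\text{for all }h\in V.\tag{17}$$

For $h=\widehat f-f_0$, the normal equations together with (9), (12) and (17) yield

$$\|h\|_n^2=\langle f_*-f_0+\varepsilon,h\rangle_n\le\|f_*-f_0\|_n\|h\|_n+\|\widehat T_\gamma^{-1/2}S^*\varepsilon\|\,\|\widehat T_\gamma^{1/2}h\|\le C\sqrt\Delta\,\|h\|_n.$$

Using (17), (12) and (7), we conclude that

$$\|e\|_\rho^2+\|e\|_n^2+\gamma\|e\|^2\le C\Delta.\tag{18}$$

By (2), this proves part 1. ∎

**Proof of part 2.** Write $R_j=R(t_j)$. Since $\|y-\widehat f\|_n\le\|y-f_0\|_n$,

$$2\langle\varepsilon,e\rangle_n\ge\|\varepsilon\|_n^2-\|y-f_0\|_n^2=\sum_j(1-R_j^2)\varepsilon_j^2-\sum_jR_j^2\theta_j^2-2\sum_jR_j^2\theta_j\varepsilon_j.$$

We have $R_j\le\frac12$ for $j\le cD$, and $D\ge\mu_r^{-1/a}$ is large. By (11), the first sum is at least $cD/n$ w.h.p. The second is at most $C(\mu^{2r+1}+1/n)$ by (8). Given the inputs, the third is centered with variance at most $n^{-1}\sum_jR_j^2\theta_j^2$, so w.h.p. it obeys the same bound. For small $\mu/\mu_r$, it follows that $\langle\varepsilon,e\rangle_n\ge cD/n$.

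Let $\eta\in(0,1)$ be a constant. Apply Cauchy–Schwarz, (9) at $\eta\mu$, and (18) with $\gamma=\mu$:

$$c(D/n)^2\le\|T_{\eta\mu}^{-1/2}S^*\varepsilon\|^2\big(\|e\|_\rho^2+\eta\mu\|e\|^2\big)\le C\eta^{-1/a}\frac Dn\Big(\|e\|_\rho^2+C\eta\frac Dn\Big).$$

These constants do not depend on $\eta$. Hence $\|e\|_\rho^2\ge(c\eta^{1/a}-C\eta)D/n$. As $a>1$, the factor is positive for small $\eta$. ∎

**Proof of part 3.** By part 2, it suffices to find a pair with error at least $c\mu^{2r+1}$. We use a random target that resembles additional noise.

Let $\chi_i$ be the $L^2(\rho_{\mathcal X})$-orthonormal eigenfunctions of $T$. Let $d=\lceil C_4D\rceil$, with $C_4$ large, and $E=\operatorname{span}(\chi_1,\dots,\chi_{2d})$. Let $\Pi$ be the $L^2$-projection of $E$ onto its mean-zero subspace, which has codimension at most one. With independent uniform signs $s_i$, set

$$f_*=\varrho\,\Pi\sum_{i\le2d}s_i\chi_i,\qquad\varrho^2=\min\{L,b\}^2\,\sigma_{2d}^{2r+1}/(2d).$$

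Then $\|f_*\|_\infty\le\|T^{-r}f_*\|\le\min\{L,b\}$. So $p=(1+f_*)\rho_{\mathcal X}$ and $q=(1-f_*)\rho_{\mathcal X}$ form a pair in $\mathcal P_r$.

The inputs are independent of the signs. Fix inputs satisfying (7) and $\widehat{\mathcal N}(\mu)\le CD$. We may assume $\zeta^2\le\sigma_{2d}$, so that $\|h\|_n\le2\|h\|_\rho$ on $E$. Thus the linear map $(s_i)\mapsto(\theta_j/\varrho)$ has norm at most $2$.

For $j\le C_1D$, let $v_j=S^*u_j/\sqrt{t_j}$, and let $h$ be its $\mathcal H$-projection onto $E$. By (7),

$$\|v_j-h\|^2=t_j^{-1/2}\langle u_j,v_j-h\rangle_n\le2\sqrt{\sigma_{2d}/t_j}\,\|v_j-h\|.$$

For large $C_4$, this gives $\|h\|^2\ge\frac12$, hence $\langle u_j,h\rangle_n\ge\sqrt{t_j}/2$. Also $\|h\|_\rho\le\|v_j\|_\rho\le2\sqrt{t_j}$. Therefore $\sum_{i\le2d}\langle u_j,\chi_i\rangle_n^2\ge1/16$. Since $\Pi$ removes at most one direction,

$$\mathbb E\sum_{j\in I}\theta_j^2\ge\varrho^2(|I|/16-4)\qquad\text{for }I\subset[1,C_1D].$$

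By (10) and (11), condition (13) holds, jointly over signs and labels, with $\upsilon=c(\varrho^2+1/n)$. Here $c$ and $c_0$ depend only on $b$, so $C_1$ is fixed before $C_4$. Furthermore,

$$\mathbb E\sum_{t_j\le\mu}t_jY_j^2\le(4\varrho^2+1/n)\,2\mu\,\widehat{\mathcal N}(\mu)\le C\upsilon\mu D.$$

Markov's inequality, (15) at $\gamma=\mu$, and (7) now give $\mu\|\widehat f\|^2\le C\|\widehat f\|_\rho^2$ w.h.p., with $C$ independent of $C_4$.

Let $\Pi'$ be the $L^2$-projection onto $\operatorname{span}(\chi_{d+1},\dots,\chi_{2d})$. For large $C_4$,

$$\|\Pi'\widehat f\|_\rho\le\sqrt{\sigma_d}\,\|\widehat f\|\le\|\widehat f\|_\rho/8.$$

The part of $f_*$ removed by $\Pi$ has mean squared norm at most $\varrho^2$, so $\|\Pi'f_*\|_\rho\ge\varrho\sqrt d/2$ w.h.p. Hence

$$\|e\|_\rho\ge\varrho\sqrt d/2-\big(\|e\|_\rho+\varrho\sqrt{2d}\big)/8.$$

It follows that $\|e\|_\rho^2\ge\varrho^2d/16\ge c\mu^{2r+1}$ w.h.p. By Fubini's theorem, the same holds for some fixed choice of signs. ∎

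## B PROOF OF THEOREM 2

Put $\tau=1/a$, and let $\nu(dt)=t^{-1-\tau}dt/(\Gamma(\tau)\Gamma(1-\tau))$ on $(0,\infty)$. Then $\int\frac t{t+\gamma}\,d\nu=\gamma^{-\tau}$. Let $\mathcal B$ be the class of real entire functions $\phi\in L^2(\nu)$ such that $|\phi(z^2)|\le C|z|^2e^{2|\operatorname{Im}z|}$ for some $C$.

**Lemma 4.** *We have $\phi_a\in\mathcal B$, and $\int\phi\,d\nu=\langle\phi,\phi_a\rangle_\nu$ for all $\phi\in\mathcal B$. Moreover, $\|\phi_a\|_\nu^2=\Gamma(1-\tau)/\Gamma(1+\tau)$.*

*Proof.* The power series of $J_{-\tau}$ shows that $\phi_a$ is entire with $\phi_a(0)=0$. The standard asymptotics give $|1-\phi_a(z^2)|\le C(1+|z|)^{\tau-1/2}e^{2|\operatorname{Im}z|}$. So $\phi_a\in\mathcal B$.

On the closed upper half-plane without the origin, let $G(z)=z^{-\tau}H^{(1)}_{-\tau}(2z)$, where $H^{(1)}$ is the Hankel function. By DLMF §§10.7, 10.11 and 10.17:

- $G(s)-G(-s)=2s^{-\tau}J_{-\tau}(2s)$ for $s>0$;
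- $|G(z)|\le C|z|^{-2\tau}$ for $|z|\le1$;
- $|G(z)|\le C|z|^{-\tau-1/2}e^{-2\operatorname{Im}z}$ for $|z|\ge1$.

Thus $\int\phi(1-\phi_a)\,d\nu$ is a multiple of $\int_{\mathbb R}\phi(z^2)G(z)z^{-1}dz$. This integral converges absolutely by Cauchy–Schwarz. After inserting the factor $(1-i\epsilon z)^{-2}$, it vanishes by Cauchy's theorem in the upper half-plane. Letting $\epsilon\downarrow0$ proves the identity.

Finally, integration by parts and DLMF 10.22.43 give

$$\int_0^\infty\phi_a(t)\,t^{-1-\tau}dt=\frac{2\Gamma(1-\tau)}\tau\int_0^\infty s^{-\tau}J_{1-\tau}(2s)\,ds=\frac{\Gamma(1-\tau)^2}\tau.$$

Apply the identity with $\phi=\phi_a$. ∎

**The noise measure.** Let $\mathcal D=\mathrm{df}_\mu/n\asymp D/n$ and $\nu_n=\mathcal D^{-1}\sum_{t_j>0}\varepsilon_j^2\,\delta_{t_j/\mu}$. The vector $T_\lambda^{-1/2}(y-f_*(x))k_x$ is centered and has squared norm at most $4/\lambda$. Its covariance is at most $I$ and has trace $\mathrm{df}_\lambda$. Hence $n\|T_\lambda^{-1/2}S^*\varepsilon\|^2$ has mean $\mathrm{df}_\lambda$ and variance at most $(2+4/(n\lambda))\mathrm{df}_\lambda$. Taking $\lambda=\gamma\mu$ and using Lemma 1, we get

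$$\int\frac t{t+\gamma}\,d\nu_n\to\gamma^{-\tau}\quad\text{in probability, for each }\gamma>0.$$

Fix $\delta$. By a diagonal argument, there are events of probability $1-\delta-o(1)$ on which these limits hold for all rational $\gamma$, and on which (7), (8), (14) and (18) hold at scale $\mu$. It suffices to prove the claims along any sequence of outcomes in these events.

The functions $(1+t)/(t+\gamma)$ span a dense subspace of $C[0,\infty]$, since their closed span contains all powers of $1/(1+t)$. Therefore

$$\tfrac t{1+t}\,\nu_n\to\tfrac t{1+t}\,\nu\quad\text{weakly on }[0,\infty].\tag{19}$$

In particular, $\int\psi_n\,d\nu_n\to\int\psi\,d\nu$ if $\psi_n\to\psi$ locally uniformly, $\psi$ is continuous, and $|\psi_n|\le C\min\{1,t\}$. Since $\mu\ll\mu_r$, (8) gives

$$\sum_j\min\{1,\mu/t_j\}^{2m}\theta_j^2=o(\mathcal D).\tag{20}$$

**The first term of (3).** By hypothesis, $W_\Lambda\sim W$ and $\max_k\lambda_k^{-1/2}=o(W)$. For small $\eta>0$, we can thus reserve $m$ disjoint subgrids $\kappa$ with $W_\kappa\sim\eta W$. Let $R^\eta$ be the product of their functions $R_\kappa$, and put $f^\eta=f_{1-R^\eta}$. By (6), eventually

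$$0\le R^\eta(\mu t)\le C_\eta\min\{1,t^{-m}\},\qquad0\le1-R^\eta(\mu t)\le\min\{1,2m\eta^2t\}.$$

Then (19) and (20) give

$$\lim_{\eta\to0}\limsup_n\|f^\eta-f_*\|_n^2/\mathcal D=0.\tag{21}$$

Also $|\|e\|_n-\|e\|_\rho|\le\zeta\|e\|=o(\sqrt{\mathcal D})$ by (7) and (18). For the first claim, it remains to show that $\|P\varepsilon\|_n/\sqrt{\mathcal D}\to\|\phi_a\|_\nu$.

**Upper bound.** Choose filters $\phi_n$ with $\|f_{\phi_n}\|_n^2=\mathcal D$ and

$$\|P\varepsilon\|_n/\sqrt{\mathcal D}=\mathcal D^{-1}\sum_j\phi_n(t_j)Y_j\varepsilon_j.$$

By (14), the even rational function $\Psi_n(z)=(w\phi_n)(\mu z^2)/z^2$ is bounded by $C$ on $\mathbb R$. Its poles are among points $\pm i\varkappa_l$ with $\sum_l1/\varkappa_l\to1$ and $\min_l\varkappa_l\to\infty$. For $\operatorname{Im}z\ge0$, the maximum principle gives

$$|\Psi_n(z)|\le C\prod_l\Big|\frac{z+i\varkappa_l}{z-i\varkappa_l}\Big|\to Ce^{2\operatorname{Im}z}\quad\text{locally uniformly}.$$

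By (5), $w(\mu t)\to1$ locally uniformly on $[0,\infty)$. By Montel's theorem, every subsequence has a further one along which $\phi_n(\mu t)/t\to\phi(t)/t$ locally uniformly on $[0,\infty)$. The limit $\phi$ is entire and has the growth required in $\mathcal B$.

Fix $u>0$. On $t_j\le u\mu$, (20) lets us replace $Y_j$ by $\varepsilon_j$. Then (19) gives $\int_0^u\phi^2d\nu\le1$. As $u$ is arbitrary, $\phi\in\mathcal B$ and $\|\phi\|_\nu\le1$. Applying Cauchy–Schwarz to the terms with $t_j>u\mu$, we get

$$\limsup\|P\varepsilon\|_n/\sqrt{\mathcal D}\le\int_0^u\phi\,d\nu+\nu((u,\infty))^{1/2}.$$

Let $u\to\infty$. By Lemma 4, along the subsequence,

$$\limsup\|P\varepsilon\|_n/\sqrt{\mathcal D}\le\langle\phi,\phi_a\rangle_\nu\le\|\phi_a\|_\nu.\tag{22}$$

**Lower bound.** Let $\chi$ be a real even Schwartz function with $\chi(0)=1$ and Fourier support in $[-1,1]$. Define

$$\phi^\epsilon(s^2)=\phi_a((1-\epsilon)^2s^2)\,\chi(\epsilon s).$$

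By dominated convergence, $\phi^\epsilon\to\phi_a$ in $L^2(\nu)$ as $\epsilon\to0$. As a function of $s$, it is even, Schwartz, zero at the origin, and of exponential type at most $2-\epsilon$. By the Paley–Wiener theorem, there is a bounded $\varpi$ with

$$\phi^\epsilon(s^2)=\int_0^{1-\epsilon/2}\varpi(u)\sin^2(us)\,du.$$

In particular, $\phi^\epsilon\in\mathcal B$.

Take $m\eta<\epsilon/2$. Let $\kappa(u)$ be the shortest initial segment of the unreserved grid with $W_{\kappa(u)}\ge uW$. Put

$$\psi_n(t)=\int_0^{1-\epsilon/2}\varpi(u)\sin^2\vartheta_{\kappa(u)}(\sqrt t)\,du.$$

Then $R^\eta\psi_n$ is a filter, and $|\psi_n(\mu t)|\le C\min\{1,t\}$. Also $\vartheta_{\kappa(u)}(\sqrt\mu\,s)\to us$ uniformly in $u$ and locally uniformly in $s$. Hence $\psi_n(\mu t)\to\phi^\epsilon(t)$ locally uniformly.

Use $h=f_{R^\eta\psi_n}$ in the inequality $\|P\varepsilon\|_n\ge\langle\varepsilon,h\rangle_n/\|h\|_n$. By (20), the coefficients $\theta_j$ contribute $o(\mathcal D)$ to $\langle\varepsilon,h\rangle_n$ and to $\|h\|_n^2$. Letting $n\to\infty$ and then $\eta\to0$, (19) and Lemma 4 yield

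$$\liminf\frac{\|P\varepsilon\|_n}{\sqrt{\mathcal D}}\ge\frac{\int\phi^\epsilon d\nu}{\|\phi^\epsilon\|_\nu}=\frac{\langle\phi^\epsilon,\phi_a\rangle_\nu}{\|\phi^\epsilon\|_\nu}.$$

Letting $\epsilon\to0$ completes the proof of the first claim.

**The limiting filter.** Equality now holds in (22), so every subsequential limit is $\phi=\phi_a/\|\phi_a\|_\nu$. Thus the rescaled filter of $P\varepsilon$ tends to $\phi_a$. By (14), each element of $V$ has a unique filter. On the sample,

$$\widehat f=P\varepsilon+f^\eta+P(f_*-f^\eta).$$

The rescaled filter of the second term is at most $2m\eta^2t$. By (14) and (21), that of the third tends to zero locally uniformly as $n\to\infty$ and then $\eta\to0$. ∎

## C PROOF OF THEOREM 3

We follow the usual argument for penalized selection (Birgé & Massart, 2001), with $\widehat{\mathcal N}(\widehat\gamma_K)$ in place of the dimension. Let $P_K$ be the projection onto $SV_K$, and put $\mathrm{pen}_K=16\,\widehat{\mathcal N}(\widehat\gamma_K)/n$.

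Apply (10) with $u=\sqrt l/4+C$ and take a union bound over $l$. W.h.p., $n\sum_{j\le l}\varepsilon_j^2\le2l+C$ for all $l$. The weights $t_j/(t_j+\gamma)$ are nonincreasing in $j$, so summation by parts gives

$$n\|\widehat T_\gamma^{-1/2}S^*\varepsilon\|^2\le2\,\widehat{\mathcal N}(\gamma)+C\qquad\text{for all }\gamma>0\text{ simultaneously}.$$

On $V_K$ we have $\|\widehat T_{\widehat\gamma_K}^{1/2}h\|^2\le2\|h\|_n^2$. Hence, for all $K$,

$$\|P_K\varepsilon\|_n^2\le\mathrm{pen}_K/4+C/n.\tag{23}$$

Let $K_*=\lceil\log_2(1/\mu_r)\rceil$ and $\Delta_r=\mu_r^{2r+1}$. For large $n$, we have $K_*\le\log_2n$, and the corresponding grid satisfies Assumption 3 with $\mu\asymp\mu_r$. By (17), (9) and (18), w.h.p.,

$$\widehat\gamma_{K_*}\ge c\mu_r,\qquad\mathrm{pen}_{K_*}+\|\widehat f_{K_*}-f_*\|_n^2+\|\widehat f_{K_*}-f_*\|_\rho^2\le C\Delta_r.$$

Put $h=\widehat f_{\widehat K}-\widehat f_{K_*}$. The spaces are nested, so the two training errors differ by exactly $\|h\|_n^2$.

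If $\widehat K\le K_*$, then $h\in V_{K_*}$ and $\|h\|_n^2\le\mathrm{pen}_{K_*}$.

If $\widehat K>K_*$, then $h\in V_{\widehat K}$, and (23) gives

$$\mathrm{pen}_{\widehat K}-\mathrm{pen}_{K_*}\le\|h\|_n^2\le2\|(I-P_{K_*})f_*\|_n^2+2\|P_{\widehat K}\varepsilon\|_n^2\le C\Delta_r+\mathrm{pen}_{\widehat K}/2.$$

So $\mathrm{pen}_{\widehat K}$ and $\|h\|_n^2$ are at most $C\Delta_r$. Since $\widehat{\mathcal N}(\gamma)\ge\frac12\#\{j:t_j\ge\gamma\}$, at most $C\mu_r^{-1/a}$ eigenvalues are at least $\widehat\gamma_{\widehat K}$. By (7), this forces $\widehat\gamma_{\widehat K}\ge c\mu_r$.

In both cases, $c\mu_r\|h\|^2\le\|h\|_n^2\le C\Delta_r$. Then (7) gives $\|h\|_\rho^2\le C\Delta_r$. The triangle inequality and (2) complete the proof. ∎
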